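# Certifying Nash Equilibria of General-Sum Markov Games from Batch Data at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many logged transitions are needed to turn small Bellman residuals into a Nash guarantee in $\gamma$-discounted general-sum Markov Games (MGs). Pérolat, Strub, Piot and Pietquin bounded the $\mathcal L_p$ Nash gap by the norms of two residuals. These norms depend on the unknown kernel, and their empirical estimate is biased when the dynamics are stochastic. We prove a finite-sample form of their bound for arbitrary dynamics. It needs no Bellman completeness, double sampling or $Q$-function, and it returns the original bound in the limit.

Let $H=1/(1-\gamma)$ and let $C$ be the concentrability coefficient. Suppose that a class $\mathcal F$ with $\log|\mathcal F|\le|S|$ contains one equilibrium and its value function. For fixed $p$ and bounded importance weights, a gap of $\epsilon H$ is reached with a number of samples of order
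$$CH|S|\left(\frac1{\epsilon^2\ell^3}+\frac1{\epsilon^p\ell}\right),\qquad \ell\asymp\log\Big(2+\frac{|S|}{\log|\mathcal F|}\Big).$$
We show that no learner does better. Finally, when the state distribution of the batch is known, we show that the cost of a fixed accuracy drops to $|S|^{1-\Theta(\sqrt{\epsilon/H})}$.

## 1 Introduction

In an MG, several players jointly drive a Markov chain and each collects their own rewards. A Nash equilibrium is a joint strategy from which nobody gains by deviating alone. In the batch scenario, such a strategy has to be found from a fixed record of transitions.

Pérolat et al. (2017) proposed to search over pairs made of a strategy and a value function. Their main theorem bounds the Nash gap by two Bellman residuals, one for the joint strategy and one for the best responses. With stochastic dynamics, however, the learner cannot evaluate this bound. They suggest estimating the kernel or sampling each transition twice, and give no finite-sample guarantee.

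Later work gives such guarantees, which we quote for an accuracy of $\epsilon H$. Cui and Du (2022) treat finite-horizon tabular general-sum games with a sample size quadratic in $|S|$. Zhang, Bai and Jiang (2023), the closest work, need $CH^2/\epsilon^2$ samples times the log-cardinality of their classes. They require Bellman completeness. Ensuring it for an arbitrary kernel through a tabular class brings their bound to at least $CH^2|S|/\epsilon^2$. Both papers only need coverage around one equilibrium. Chen and Zhang (2026) study a KL-regularized variant.

For a single player, the tabular rate is $CH|S|/\epsilon^2$ up to logarithms (Li et al., 2024). Realizability of $Q^*$ removes $|S|$ under a stronger coverage condition (Xie and Jiang, 2021) or with a generative model (Xi and Xie, 2026). In general, $|S|^{1/3}$ samples are necessary to learn a policy (Foster et al., 2022), and $|S|^{1/2}$ to minimize the residual (Duan et al., 2021). To our knowledge, the cost of the residual approach with strategies and state values was not known.

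Our main contribution is a version of the residual bound whose hypothesis is tested on the batch. It improves the tabular guarantee for games by a factor $H$, and by a further factor $\log^3|S|$ in the leading term when $\log|\mathcal F|\le|S|^{1-\Omega(1)}$. It rests on two ideas. Only one sign of each residual matters, and a Laguerre function detects a small violation of this sign long before the residual can be estimated. Our second contribution is a matching lower bound, which exploits the multiplicity of equilibria. Our third is the exponent of $|S|$ when the sampling distribution is known.

Several tools are borrowed. Unbiased polynomial estimates and moment-matching priors come from functional estimation (Lepski et al., 1999; Cai and Low, 2011; Valiant and Valiant, 2011). Chebyshev and Laguerre polynomials are used in that field by Wu and Yang (2019) and Polyanskiy and Wu (2019). Moment matching was applied to sign constraints by Juditsky and Nemirovski (2002) and Blanchard et al. (2018). Normalizing by a pilot sample is in the spirit of Diakonikolas and Kane (2016). Importance weights for state values in games appear in Zhang et al. (2023). The factor $H$ is saved by the total variance argument of Azar et al. (2013), in a residual-dependent form close to that of Xi and Xie (2026), who also use a ratio like $\phi_k$ below.

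We first fix the notation and recall the residual bound. Then we state the main theorem and describe its test. Finally, we give the lower bound and treat a known sampling distribution. Proofs are in the appendices.

## 2 Background

An $N$-player MG has a finite state space $S$, action sets $A^i(s)$ of size at most $A$, a kernel $P(s'|s,\mathbf a)$ and rewards $r^i(s,\mathbf a)\in[0,1]$. A joint strategy $\pi=(\pi^i,\pi^{-i})$ is a product of stationary strategies. It induces a kernel $P_\pi$ and rewards $r^i_\pi$.

We write $H=1/(1-\gamma)$, $x_+=\max(x,0)$ and $dg=\sum_sd(s)g(s)$. Logarithms are natural. The letter $c$ denotes a positive absolute constant that may change from line to line.

**Values of the strategy and of the best response:** The operator $\mathcal T^i_\pi v=r^i_\pi+\gamma P_\pi v$ has fixed point $v^i_\pi$. The operator $\mathcal T^{*i}_{\pi^{-i}}v=\max_{\tilde\pi^i}\mathcal T^i_{\tilde\pi^i,\pi^{-i}}v$ has fixed point $v^{*i}_{\pi^{-i}}$. We fix a deterministic best response $\pi^i_*$ attaining this value in all states.

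**Concentrability:** Let $\mu,\nu$ be distributions over states. The occupancy of a joint strategy $\sigma$ is $d^\sigma_\mu=(1-\gamma)\mu^\top(I-\gamma P_\sigma)^{-1}$. We define $C(\pi)$ as the maximum of $\|d^\sigma_\mu/\nu\|_\infty$ over the $N+1$ strategies $\sigma=\pi$ and $\sigma=(\pi^i_*,\pi^{-i})$. The supremum over all $\sigma$ is $C_\infty(\mu,\nu)$.

**Data:** The batch consists of $n$ independent tuples $(s,\mathbf a,\mathbf r,s')$ with $s\sim\nu$, $\mathbf a\sim\beta(\cdot|s)$ and $s'\sim P(\cdot|s,\mathbf a)$. Both $P$ and $\nu$ are unknown. The logging strategy $\beta$ is known, and $K$ is a number such that
$$\pi^{-i}(\mathbf a^{-i}|s)\le K\beta(\mathbf a|s)$$
for all $i,s,\mathbf a$ and all strategies under consideration. In a turn-based game logged with uniform actions, $K=A$.

## 3 Weak $\epsilon$-Nash Equilibrium and Valid Candidates

We use the criterion of Pérolat et al. (2017). Let $\rho$ be a distribution over players, $1\le p<\infty$ and $1/p+1/p'=1$.

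**Definition 1.** A strategy $\pi$ is a weak $\epsilon$-Nash equilibrium if
$$\mathrm{Gap}_p(\pi):=\Big(\sum_i\rho(i)\,\big\|v^{*i}_{\pi^{-i}}-v^i_\pi\big\|_{\mu,p}^p\Big)^{1/p}\le\epsilon .$$

Since the residuals are not observed, we work with claims about them.

**Definition 2.** A *candidate* $(\pi,v,\eta)$ consists of a joint strategy, values $v^i:S\to[0,H]$ and tolerances $\eta^i_*,\eta^i_0:S\to[0,H]$. It is *valid* if, for every $i$,
$$\mathcal T^{*i}_{\pi^{-i}}v^i-v^i\le\eta^i_*\qquad\text{and}\qquad v^i-\mathcal T^i_\pi v^i\le\eta^i_0 .$$
We set $f_p(\eta)=\sum_i\rho(i)\big(\|\eta^i_*\|^p_{\nu,p}+\|\eta^i_0\|^p_{\nu,p}\big)$.

A Nash equilibrium with its own values is valid with $\eta=0$. Theorem 1 of Pérolat et al. (2017) states that, when the tolerances are the absolute values of the true residuals,
$$\mathrm{Gap}_p(\pi)\le2^{1/p'}H\big(C_\infty(\mu,\nu)\,f_p(\eta)\big)^{1/p}.\tag{1}$$

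## 4 Bellman Residual Certification in MGs

We now show that (1) survives when validity is only tested on the batch. For a finite set $\mathcal F$ of candidates and $\delta\in(0,1)$, let
$$L=\log\frac{2|\mathcal F|}{\delta},\qquad J=\lceil\log 3A\rceil,\qquad \ell=J+\log\Big(1+\frac{|S|}{L}\Big),$$
$$S_1=\frac{J^2|S|}{\ell}+L,\qquad S_2=\frac{J^4|S|}{\ell^3}+L .$$

**Theorem 1.** *With probability at least $1-\delta-e^{-n/6}$, the test of Section 5 accepts every valid candidate of $\mathcal F$, and every accepted candidate satisfies*
$$\mathrm{Gap}_p(\pi)\le2^{1/p'}H\big(C(\pi)f_p(\eta)\big)^{1/p}+cH\left[\Big(\frac{C(\pi)KHS_2}{n}\Big)^{1/2}+\Big(\frac{C(\pi)KHS_1}{n}\Big)^{1/p}\right]$$
*for all $p\ge1$ and all $\mu$ such that $C(\pi)<\infty$.*

*Proof.* See Appendix A. ∎

The test uses none of $P$, $\nu$, $\mu$, $p$ or $C(\pi)$. The number of players has no explicit role in the bound, although it can affect $K$, $C(\pi)$ and $|\mathcal F|$.

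To recover (1), take a single candidate whose tolerances are its absolute residuals, take $\beta$ uniform and let $n\to\infty$. Arbitrary rewards and values reduce to our ranges by an affine change of scale.

The theorem also yields a learner, which returns any accepted candidate.

**Corollary 1.** *Suppose that all tolerances are zero, that $\mathcal F$ contains a Nash equilibrium with its values, and that $C(\pi)\le C$ on $\mathcal F$. Let $\epsilon\in(0,1)$. With probability at least $1-2\delta$, the learner returns a weak $\epsilon H$-Nash equilibrium as soon as*
$$n\ge c^p\,CKH\Big(\frac{S_2}{\epsilon^2}+\frac{S_1}{\epsilon^p}\Big).$$

Only one equilibrium has to be represented. For a fixed accuracy and a small class, the batch is smaller than the state space when $|S|$ is large.

The linear dependence on $H$ does not require a value class. Suppose that we only have a finite set $\Pi$ of strategies containing an equilibrium, with $C(\pi)\le C$ on $\Pi$. Apply Theorem 1 to each player separately, with values on a grid of mesh $\epsilon/(2C)$ and constant tolerances $\epsilon/C$. Keep a strategy for which every player has an accepted value. This gives $\mathrm{Gap}_1=O(\epsilon H)$ from
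$$O\Big(\frac{CKH}{\epsilon^2}\Big(|S|\log\frac{3ACH}{\epsilon}+\log\frac{N|\Pi|}{\delta}\Big)\Big)$$
samples.

## 5 The Batch Scenario

A candidate makes one claim for each player $i$, state $s$ and index $a\in A^i(s)\cup\{0\}$, where $0$ is an extra symbol. Define
$$\Delta^i(s,a)=\big(\mathcal T^i_{a,\pi^{-i}}v^i-v^i-\eta^i_*\big)(s),\qquad\Delta^i(s,0)=\big(v^i-\mathcal T^i_\pi v^i-\eta^i_0\big)(s).$$
The candidate is valid exactly when all these numbers are nonpositive.

For a transition from $s$, let $\tau=r^i+\gamma v^i(s')-v^i(s)$. Its *marks* for the claims $(i,s,a)$ and $(i,s,0)$ are respectively
$$y=\frac{\mathbf 1\{a^i=a\}\,\pi^{-i}(\mathbf a^{-i}|s)}{K\beta(\mathbf a|s)}\cdot\frac{\tau-\eta^i_*(s)}{2H},\qquad y=\frac{\pi(\mathbf a|s)}{K\beta(\mathbf a|s)}\cdot\frac{-\tau-\eta^i_0(s)}{2H}.$$
Each mark lies in $[-1,1]$. Given $s$, its mean is the corresponding $\Delta$ divided by $2HK$.

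Draw independent Poisson variables $n_1,n_2$ of mean $n/4$. If $n_1+n_2>n$, reject everything. Otherwise the first $n_1$ transitions form the *pilot* sample and the next $n_2$ form the *main* sample.

Let $k=\lfloor\frac16\log\frac{|S|}{2L}\rfloor$ if this integer is at least $J$, and $k=1$ otherwise. For each claim, using only the transitions from its state, compute
$$W=\sum_{\rm pilot}y_j^2,\qquad X=\sum_{\rm main}y_j,\qquad D=\phi_k(X,W),\qquad\text{where }\ \phi_k(x,w)=\frac{x_+^2}{k+w+x_+}.$$

**Large classes ($k=1$):** Accept if
$$\hat D:=\sum_s\sum_i\rho(i)\max_aD^i(s,a)\le16(2J|S|+L).$$

**Small classes ($k\ge J$):** Let $c_0=10^{-5}$, $b=c_0\sqrt{k/(k+W)}$ and $B=e^{3k}$. Let $F$ be the coefficient of $z^k$ in the polynomial
$$(1+z)^k\prod_{\rm main}\Big(1+b\big(z+\tfrac12\big)y_j\Big),$$
and let $\bar F$ be $F$ clipped to $[-B,B]$. The score of the claim is $Z=\bar F+B(D-40k)_+$. Accept if
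$$\hat Z:=\frac1{|S|}\sum_s\sum_i\rho(i)\operatorname*{mean}_aZ^i(s,a)\le4 .$$

The reason for this choice is that $F$ is an unbiased estimate of a Laguerre function of $b\,\mathbb EX$. That function stays in $[-1,1]$ on the whole negative half-line, yet its slope at zero is $k+\frac12$. The term in $D$ takes over when a violation is so large that clipping matters.

## 6 Optimality

The next result shows that both statistical terms of Theorem 1 are necessary, logarithms included.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\gamma\ge1/2$, $C\ge c_2$, $p\ge1$ and $n\ge1$. Let $L_0\ge1$ and $|S|\ge8L_0$ be integers, and put $\ell_0=\log(|S|/L_0)$. There exist $\mu$, a set $\mathcal F$ of $2^{L_0}$ candidates with zero tolerance, and a family of games with sampling distributions $\nu$, such that:*

1. *Each game is turn-based, with two players, at most $|S|$ states and $A=2$. Both $\beta$ and $\rho$ are uniform.*
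2. *Each game has $C_\infty(\mu,\nu)\le C$ and a valid candidate in $\mathcal F$.*
3. *For every learner returning a joint strategy $\hat\pi$, in $\mathcal F$ or not, there is a member of the family on which, with probability at least $c_1$,*
$$\mathrm{Gap}_p(\hat\pi)\ge c_1H\min\left\{1,\ \Big(\frac{CH|S|}{n\ell_0^3}\Big)^{1/2}+\Big(\frac{CH|S|}{n\ell_0}\Big)^{1/p}\right\}.$$

*Proof.* See Appendix B. ∎

Here $K=J=2$. For a constant $\delta$ we have $S_1\asymp|S|/\ell_0$ and $S_2\asymp|S|/\ell_0^3$. Theorems 1 and 2 therefore match up to an absolute constant, jointly in $n$, $|S|$, $|\mathcal F|$, $C$, $\gamma$ and $p$.

## 7 Known Sampling Distribution

The games of Theorem 2 hide information in $\nu$. When $\nu$ is known, the saving at a fixed accuracy becomes polynomial.

**Theorem 3.** *Suppose that $\nu$ is known, and let $\epsilon\in(0,1)$ and $C\ge1$.*

*(i) Let $k=\lceil\sqrt{8H/\epsilon}\,\log(34CA)\rceil$. There are a test and a number $c'$, depending only on $\epsilon,\gamma,C,K,A$, such that the following holds with probability at least $1-\delta-e^{-n/6}$ when*
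$$n\ge c'(|S|+L)^{1-1/k}L^{1/k}.$$
*Every valid candidate is accepted, and every accepted candidate with $C(\pi)\le C$ has $\mathrm{Gap}_1(\pi)\le H(Cf_1(\eta)+\epsilon)$.*

*(ii) Let $\gamma\ge1/2$, $|S|\ge6$, and let $\epsilon$ be below an absolute constant. There is a family satisfying items 1 and 2 of Theorem 2, with $|\mathcal F|=2$, $C=4$ and a single $\nu$, with the following property. If*
$$n\le\tfrac14|S|^{1-c\sqrt{\epsilon/H}},$$
*then every learner has $\mathrm{Gap}_1(\hat\pi)>\epsilon H$ on some member, with probability at least a positive absolute constant.*

*Proof.* See Appendix C. ∎

For fixed $C\ge4$ and $A\ge2$, the exponent of $|S|$ is thus $1-\Theta(\sqrt{\epsilon(1-\gamma)})$.

## 8 Conclusion

We turned the residual bound for general-sum MGs into a guarantee that holds after a test on single stochastic transitions, and we determined its sample complexity. Representing one equilibrium and its values saves three logarithmic factors in the leading term, and no more. Knowing the sampling distribution saves a power of $|S|$ at any fixed accuracy.

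These results are statistical: the learner enumerates $\mathcal F$ and the constants are large. We have not shown that the dependence on $K$ and $A$ is optimal. It also remains to remove the knowledge of $\beta$, and to require coverage only around the equilibrium rather than around the returned strategy.

## A Proof of Theorem 1

Extend the batch to an infinite independent sequence. This changes the test only when $n_1+n_2>n$, which has probability at most $e^{n/2}2^{-n}\le e^{-n/6}$. The pilot and main samples at the various states are then independent Poisson samples, of mean size $\lambda_s=n\nu(s)/4$.

For a claim at $s$, put
$$m=\lambda_s\mathbb E[y|s],\qquad w=\lambda_s\mathbb E[y^2|s],\qquad\psi=\phi_k(m,w).$$
Solving the quadratic that defines $\psi$ gives
$$m_+\le\psi+\sqrt{\psi(k+w)}.\tag{2}$$

We use three standard facts on Poisson samples with marks in $[-1,1]$:

- For bounded complex $g$, $\mathbb E\prod_jg(y_j)=\exp(\lambda_s\mathbb E[g(y)-1\,|\,s])$.
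- Each of $\mathbb P(X-m\ge u)$, $\mathbb P(X-m\le-u)$ and $\mathbb P(W-w\ge u)$ is at most $\exp(-u^2/(2w+2u/3))$, by Bernstein's inequality.
- $\mathbb P(W\le w/2)\le e^{-w/8}$.

We first prove three lemmas.

**Lemma 1.** *(a) If $m\le0$, then $\mathbb P(D>u)\le2e^{-u/8}$ for $u>0$. (b) In all cases, $\mathbb Ee^{-D}\le3e^{-\psi/8}$.*

*Proof.* (a) The event $D>u$ implies $X>u$. If $w\le u$, this has probability at most $e^{-3u/8}$. If $w>u$, the event implies $W\le w/2$ or $X>\sqrt{uw/2}$. These have probabilities at most $e^{-u/8}$ and $e^{-3u/16}$.

(b) We may assume $m>0$. Let $V=k+w+m\ge\psi$. Each of the events $X\le m/2$ and $W\ge w+V$ has probability at most $e^{-\psi/8}$. Outside them, $D\ge\phi_k(m/2,w+V)\ge\psi/8$. ∎

**Lemma 2.** *Let $k\ge J$ and $t=1/(2B^2)$.*

*(a) If $m\le0$, then $\mathbb Ee^{tZ}\le e^{3t}$.*

*(b) In all cases there is a deterministic $G\ge-2$ such that*
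$$\mathbb Ee^{-tZ}\le e^{-tG}\qquad\text{and}\qquad\psi\le\frac{cJ^4}{k^3}\big(1+e^{-J}(G+2)\big).$$

*Proof.* Note that $k\ge J\ge2$.

*Mean of $F$.* Given $W$, the product over the main sample has mean $e^{bm(z+1/2)}$. Hence
$$\mathbb E[F|W]=e^{bm/2}\sum_{j=0}^k\binom kj\frac{(bm)^j}{j!}=e^{bm/2}\,\mathsf L_k(-bm),\tag{3}$$
where $\mathsf L_k$ is the Laguerre polynomial. It satisfies $|\mathsf L_k(x)|\le e^{x/2}$ for $x\ge0$ (Szegő, 1975, §7.21). Thus $|\mathbb EF|\le1$ if $m\le0$. Clearly $\mathbb EF\ge0$ if $m>0$.

*Second moment of $F$ when $\psi\le700k$.* Apply Cauchy's formula on $|z|=1/2$. On this circle $|(1+z)/z|\le3$, and $\zeta=b(z+\frac12)$ satisfies $|\zeta|\le b$ and $0\le\operatorname{Re}\zeta\le b$. Moreover,
$$\mathbb E\Big[\prod_j|1+\zeta y_j|^2\,\Big|\,W\Big]=\exp(2m\operatorname{Re}\zeta+|\zeta|^2w).$$
Therefore $\mathbb E[F^2|W]\le9^k\exp(2bm_++b^2w)$. By (2) and the inequality $2\sqrt{xx'}\le x+x'$,
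$$2bm_++b^2w\le1400c_0k+\frac k8+5601\,b^2(k+w)\le\frac k4+\frac k8\cdot\frac{k+w}{k+W}.$$
Splitting according to whether $W>w/2$ gives
$$\mathbb E\exp\Big(\frac k8\cdot\frac{k+w}{k+W}\Big)\le e^{k/4}+e^{(k+w)/8}e^{-w/8}\le2e^{k/4}.$$
So $\mathbb EF^2\le2\cdot9^ke^{k/2}\le2B$. Since $|F-\bar F|\le F^2/(4B)$, we obtain
$$|\mathbb E\bar F-\mathbb EF|\le\tfrac12.\tag{4}$$

*Part (a).* Here $\psi=0$, so $\mathbb E\bar F\le3/2$. Hoeffding's lemma gives $\mathbb Ee^{2t\bar F}\le e^{3t+2t^2B^2}=e^{4t}$. As $2tB=1/B\le1/16$, integrating Lemma 1(a) gives
$$\mathbb Ee^{2tB(D-40k)_+}\le1+32e^{-5k}/B=1+64e^{-2k}t\le e^{2t}.$$
The Cauchy–Schwarz inequality concludes.

*Part (b) when $\psi\le700k$.* Take $G=\mathbb EF-1\ge-2$. The first inequality follows from $Z\ge\bar F$, (4) and Hoeffding's lemma. The second is trivial if $m\le0$.

If $m>0$, the term $j=J$ of (3) gives $\mathbb E[F|W]\ge(kbm/J^2)^J$. Define $u$ by $eJ^2u=c_0\sqrt{k^3\psi/2}$. With probability at least $1/2$ we have $W\le2w$, and then $kbm\ge eJ^2u$. Hence $G+2\ge\frac12e^Ju^J$. Consequently
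$$u^2\le1+u^J\le1+2e^{-J}(G+2),$$
which is the second inequality.

*Part (b) when $\psi>700k$.* We have $Z/B\ge D-40k-1$. Lemma 1(b) yields
$$\mathbb Ee^{-Z/B}\le e^{42k-\psi/8}\le e^{-\psi/16}.$$
Since $tB\le1$, Jensen's inequality gives the first inequality with $G=B\psi/16$. The second follows from $B\ge e^Jk^3$. ∎

For a candidate, let $\psi^i_s=\max_a\psi^i(s,a)$ and $\Psi=\sum_i\rho(i)\sum_s\psi^i_s$.

**Lemma 3.** *With $\kappa=C(\pi)KH/n$, every candidate satisfies*
$$\frac{\mathrm{Gap}_p(\pi)}H\le2^{1/p'}\big(C(\pi)f_p(\eta)\big)^{1/p}+c(\kappa\Psi)^{1/\max(2,p)}+c\Big(\kappa\Psi+\kappa\sqrt{k|S|\Psi}\Big)^{1/p}.$$

*Proof.* Fix a player, whose index we drop, and a state $s_0$ with $\mu(s_0)>0$. Consider two cases:

1. $\sigma=(\pi^i_*,\pi^{-i})$, $R=\mathcal T_\sigma v-v$, $\eta=\eta_*$, and the claim $a=\pi^i_*(s)$ at each $s$.
2. $\sigma=\pi$, $R=v-\mathcal T_\pi v$, $\eta=\eta_0$, and the claim $a=0$ at each $s$.

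In each case, let $d$ be the occupancy of $\sigma$ started at $s_0$. It vanishes wherever $\nu$ does. Put $\Delta=R-\eta$, $E=d\eta$ and $U=d\Delta_+$.

As in Pérolat et al. (2017), we use the identity $(v_\sigma-v)(s_0)=H\,d(\mathcal T_\sigma v-v)$. Since the gap at $s_0$ is also at most $H$,
$$\frac{(v^{*}_{\pi^{-i}}-v_\pi)(s_0)}H\le\sum_{\text{two cases}}\min(1,E+U).\tag{5}$$

*Total variance.* The relation $d=(1-\gamma)\mathbf 1_{s_0}+\gamma dP_\sigma$ gives $\gamma\,dP_\sigma(v^2)\le d(v^2)$ and $d(v-\gamma P_\sigma v)\le1$. Thus
$$\gamma^2d\big[P_\sigma(v^2)-(P_\sigma v)^2\big]\le d\big[v^2-(\gamma P_\sigma v)^2\big]\le2H\,d(v-\gamma P_\sigma v)_+\le2H(1+dR_+).$$
In case 1, the last step uses $d(v-\gamma P_\sigma v)_+\le1+d(\gamma P_\sigma v-v)_+$ and $\gamma P_\sigma v-v\le R$. In case 2, it uses $v-\gamma P_\sigma v\le1+R$.

Let $V(s)=\operatorname{Var}_\sigma(\tau|s)+\Delta_+(s)^2$. The reward has variance at most $1/4$, while $\Delta_+\le H$ and $dR_+\le E+U$. Therefore
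$$dV\le\tfrac12+4H(1+E+U)+HU\le5H(1+E+U).$$

*Bound on $U$.* Where $\Delta(s)>0$, we have $m=\lambda_s\Delta(s)/(2HK)$. We also have $w\le\lambda_sV(s)/(4H^2K)$, because the first factor of a mark lies in $[0,1]$. Define
$$g_1(s)=\frac{2HK}{\lambda_s}\big(\psi_s+\sqrt{k\psi_s}\big),\qquad g_2(s)=\frac{5HK\psi_s}{\lambda_s}.$$
By (2), $\Delta_+\le g_1+\sqrt{g_2V/(5H)}$. The Cauchy–Schwarz inequality then gives
$$U\le dg_1+\sqrt{dg_2\,(1+E+U)}.$$
Suppose that $E$, $dg_1$ and $dg_2$ are all below $1$. Using $\sqrt{U\,dg_2}\le(U+dg_2)/2$, we get $U\le2\,dg_1+4\sqrt{dg_2}$. Hence, whether or not they are below $1$,
$$\min(1,E+U)\le E+2\min(1,dg_1)+4\min(1,dg_2)^{1/2}.$$

*Averaging.* Insert this in (5), take the $\mathcal L_p(\rho\otimes\mu)$ norm, and use Minkowski's inequality and $d^\sigma_\mu\le C(\pi)\nu$. By Jensen's inequality, the sum of the two terms $E$ has norm at most $2^{1/p'}(C(\pi)f_p(\eta))^{1/p}$.

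The means of $dg_1$ and $dg_2$ under $\rho\otimes\mu$ are at most $8\kappa(\Psi+\sqrt{k|S|\Psi})$ and $20\kappa\Psi$. Finally, any variable $Y\in[0,1]$ satisfies $\|Y\|_p\le(\mathbb EY)^{1/p}$ and $\|Y^{1/2}\|_p\le(\mathbb EY)^{1/\max(2,p)}$. ∎

We now prove the theorem. Claims at different states are independent. At a given state, we combine players and indices with Hölder's inequality, $\mathbb E\exp(\sum\alpha_jY_j)\le\prod(\mathbb Ee^{Y_j})^{\alpha_j}$ for convex weights $\alpha_j$. Fix a candidate.

**Small classes.** The choice of $k$ ensures $t|S|\ge L$ and $\ell\le ck$. If the candidate is valid, Lemma 2(a) and Markov's inequality give $\mathbb P(\hat Z>4)\le e^{-L}$.

Let $\bar G$ be the average of the numbers $G$, with the weights used in $\hat Z$. Lemma 2(b) gives $\mathbb P(\hat Z<\bar G-1)\le e^{-L}$. Outside this event, acceptance implies $\bar G\le5$.

Since $G+2\ge0$ and $e^J\ge A+1$, we have $\max_ae^{-J}(G+2)\le\operatorname{mean}_a(G+2)$. Acceptance thus implies $\Psi\le cJ^4|S|/k^3$.

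**Large classes.** Here $\ell\le8J$. If the candidate is valid, Lemma 1(a) gives
$$\mathbb E\exp(\max_aD/16)\le3(A+1)\le e^{2J}.$$
It is therefore rejected with probability at most $e^{-L}$.

Lemma 1(b) gives $\mathbb Ee^{-\hat D}\le3^{|S|}e^{-\Psi/8}$. Outside an event of probability $e^{-L}$, we thus have $\Psi\le8(\hat D+|S|\log3+L)$. Acceptance then implies $\Psi\le c(J|S|+L)$.

In both regimes, acceptance implies $\Psi\le cS_2$ and $\sqrt{k|S|\Psi}\le cS_1$. The exceptional events have total probability at most $2|\mathcal F|e^{-L}=\delta$. Lemma 3 and $S_2\le S_1$ complete the proof. ∎

## B Proof of Theorem 2

We begin with two priors.

**Lemma 4.** *For every $k\ge1$ there are distributions $\Xi_-$ on $[-k^2,0]$ and $\Xi_+$ on $[-k^2,1]$ whose moments agree up to order $k$. For an absolute constant $c_*>0$, the masses $\Xi_-(\{0\})$, $\Xi_+(\{1\})$ and $\Xi_+(\{-\frac12\})$ are at least $c_*$, and $\mathbb E|\xi|\le1/c_*$ under both.*

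*Proof.* Take the nodes $1,0,-\frac12,-1,-4,\dots,-k^2$ and the weights $\alpha_x=k!^2/\prod_{x'\ne x}(x-x')$. These are divided-difference weights, so they alternate in sign and annihilate polynomials of degree at most $k$. Explicitly,
$$\alpha_1=\frac23\prod_{j=1}^k\Big(1+\frac1{j^2}\Big)^{-1},\qquad\alpha_0=-2,\qquad\alpha_{-1/2}=\frac43\prod_{j=1}^k\Big(1-\frac1{2j^2}\Big)^{-1},$$
$$|\alpha_{-j^2}|=\frac{2\,k!^2}{(k-j)!\,(k+j)!\,(j^2+1)(j^2-\frac12)}\le\frac2{j^4}\qquad(1\le j\le k).$$
Both products converge to positive limits. Normalizing the positive and negative parts of $\alpha$ gives $\Xi_+$ and $\Xi_-$. ∎

**The games.** There are two absorbing states $\top,\bot$ and $L_0$ blocks. Block $j$ has an absorbing state $o_j$ and $M=\lfloor(|S|-2)/L_0\rfloor-1$ decision states. Note that $|S|/2\le L_0M\le|S|$.

Player 2 receives no reward and chooses an action in $\{0,1\}$ at each $o_j$. Player 1 receives that action as reward at $o_j$, receives $1$ at $\top$, and receives $0$ elsewhere. If player 2 plays $1$ with probability $\varphi_j$, the values of $(\top,o_j,\bot)$ for player 1 are $(H,\varphi_jH,0)$.

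At a decision state $x$ of block $j$, player 1 chooses between *safe* and *risky*. Safe moves uniformly to $(\top,o_j,\bot)$. Consider the following distributions on the same triple:
$$P_0=\tfrac13(0,2,1),\qquad P_1=\tfrac13(1,0,2),\qquad P_2=\tfrac13(2,1,0).$$
Their expected values differ from that of the uniform distribution by $-(1-\varphi_j)H/3$, $-\varphi_jH/3$ and $H/3$.

The state $x$ has hidden parameters $\xi_0,\xi_1$. Risky mixes $P_0,P_1,P_2$ in proportion to the rates
$$\lambda-h\xi_0,\qquad\lambda-h\xi_1,\qquad\lambda,$$
where $0<h\le\lambda/2$ are fixed below. Its advantage over safe is
$$\frac{\gamma Hh\,\big((1-\varphi_j)\xi_0+\varphi_j\xi_1\big)}{3(3\lambda-h\xi_0-h\xi_1)}.\tag{6}$$

The class $\mathcal F$ has one candidate for each $\theta\in\{0,1\}^{L_0}$. In it, player 1 always plays safe, player 2 uses $\varphi=\theta$, and $v$ is the value of this strategy. This value does not depend on the hidden parameters.

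Draw $\theta$ uniformly. At each decision state of block $j$, draw independently $\xi_{\theta_j}\sim\Xi_-$ and $\xi_{1-\theta_j}\sim\Xi_+$. By (6), the candidate $\theta$ is valid.

**Four hypotheses.** Fix $x$ in block $j$, and let $q$ be the probability that the learner's strategy plays risky at $x$. Consider the four events
$$\theta_j\in\{0,1\},\qquad\xi_{\theta_j}=0,\qquad\xi_{1-\theta_j}\in\{1,-\tfrac12\}.$$
Each has probability at least $c_*^2/2$. On these events, define
$$\mathrm{err}_x=\begin{cases}|\varphi_j-\theta_j|\,(1-q)&\text{if }\xi_{1-\theta_j}=1,\\ |\varphi_j-\theta_j|\,q&\text{if }\xi_{1-\theta_j}=-\frac12,\end{cases}$$
and set $\mathrm{err}_x=0$ elsewhere. By (6), the gap of player 1 at $x$ is at least $\frac{Hh}{48\lambda}\mathrm{err}_x$.

For any $(\varphi_j,q)$, the four values of $\mathrm{err}_x$ sum to $1$. Suppose that the four conditional laws of the data are pairwise within total variation $1/4$. The four conditional means then sum to at least $1/4$, so $\mathbb E\,\mathrm{err}_x\ge c_*^2/8$. If this holds for every $x$, the average $\overline{\mathrm{err}}\in[0,1]$ over decision states satisfies
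$$\mathbb P(\overline{\mathrm{err}}\ge c_3)\ge c_3,\qquad c_3=c_*^2/16.\tag{7}$$

**The data.** Let $\mu$ spread a mass $\omega\in(0,1]$ uniformly over the decision states and put the rest on $\bot$. For an absolute constant $T\ge1$, set
$$\lambda=\frac{2Tn\omega}{CHL_0M},\qquad k=\lceil\log16M\rceil,\qquad h=\min\Big\{\frac\lambda2,\ \frac1{100}\max\Big(\frac1k,\sqrt{\frac\lambda{k^3}}\Big)\Big\}.$$
Give each decision state the intensity $3\lambda-h\xi_0-h\xi_1\ge2\lambda$. Give $\top$ and $\bot$ the intensity $Tn$, and each $o_j$ the intensity $Tn/L_0$. Let $\nu$ be proportional to these intensities.

Our family consists of the outcomes for which the decision states have total intensity at most $Tn$. For these outcomes,
$$\nu(x)\ge\frac{\omega}{CHL_0M},\qquad\nu(o_j)\ge\frac1{4L_0},\qquad\nu(\top),\nu(\bot)\ge\frac14.$$
Every strategy has occupancy $\omega/(HL_0M)$ at $x$ and at most $1/L_0$ at $o_j$. Hence $C_\infty(\mu,\nu)\le C$ when $C\ge4$. By Lemma 4 and Markov's inequality, the outcome lies outside the family with probability at most $c/C$.

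Draw a Poisson sample with these intensities, order it at random and run the learner on its first $n$ points. By Chebyshev's inequality, there are too few points with probability at most $1/T$, in which case we return a fixed strategy. Choose $T$ and $c_2\ge4$ so that these two exceptional probabilities sum to at most $c_3/2$.

**Indistinguishability.** The transitions from a decision state can be simulated from three independent Poisson counts with the three rates above. For each point, draw an action uniformly. If it is risky, use the distribution $P_0$, $P_1$ or $P_2$ attached to its count. It therefore suffices to compare counts. We use the identity
$$\sum_{l\ge0}\frac{\mathrm{Poi}_u(l)\,\mathrm{Poi}_{u'}(l)}{\mathrm{Poi}_{\bar\lambda}(l)}=\exp\frac{(u-\bar\lambda)(u'-\bar\lambda)}{\bar\lambda}.\tag{8}$$

First compare the mixtures of $\mathrm{Poi}_{\lambda-h\xi}$ under $\Xi_-$ and $\Xi_+$. Take $\bar\lambda=\lambda+hk^2$, so that all rates lie in $[\bar\lambda-2hk^2,\bar\lambda]$. Apply the Cauchy–Schwarz inequality and expand (8). The terms of order at most $k$ cancel, which leaves
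$$4\,\mathrm{TV}^2\le\sum_{l>k}\frac{(4h^2k^4/\bar\lambda)^l}{l!}\le\sum_{l>k}\Big(\frac{4e}{100}\Big)^l\le e^{-2k}.$$
Here we used $h^2k^4/\bar\lambda\le\min(hk^2,h^2k^4/\lambda)\le k/100$. The other decision states in the block of $x$ therefore contribute at most $2Me^{-k}\le1/8$.

At $x$ itself, $h^2/\lambda\le1/200$. By (8) with $\bar\lambda=\lambda$, each of the four laws is within $\frac12\sqrt{e^{1/200}-1}\le1/16$ of the law with $\xi_0=\xi_1=0$. All remaining data have the same law under the four hypotheses. Thus (7) holds.

**Conclusion.** Remove the exceptional events and average over the prior. On some member of the family, with probability at least $c_3/2$, Jensen's inequality gives
$$\mathrm{Gap}_p(\hat\pi)\ge cH\omega^{1/p}\,\frac h\lambda.$$
Put $u=CHL_0M/n$. The choice $\omega=1$ gives the lower bound $cH\min(1,\sqrt{u/k^3})$. The choice $\omega=\min(1,u/k)$ gives $k\lambda\le2T$, hence $h/\lambda\ge c$, and the lower bound $cH\omega^{1/p}$. We keep the better choice, and conclude with $k\le3\ell_0$ and $L_0M\ge|S|/2$. ∎

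## C Proof of Theorem 3

**Upper bound.** Let $\mathsf T_k$ be the Chebyshev polynomial and
$$\Gamma(u)=1+\mathsf T_k(1+2u)=\sum_{j=0}^k\Gamma_ju^j.$$
On $[-1,0]$ we have $0\le\Gamma\le2$. The coefficients $\Gamma_j$ are nonnegative, because all roots of $\mathsf T_k(1+2u)$ are negative. Set
$$B=\Gamma(K)\ge4,\qquad\zeta=\min\Big\{\frac{\epsilon}{8CH},\frac1{3eB^2k!}\Big\},\qquad\nu_0=\frac{\zeta}{|S|+L},\qquad c'=\frac4\zeta.$$

Give each state $s$ a number $\lfloor\nu(s)/\nu_0\rfloor$ of bins. Send each main-sample transition from $s$ to at most one of them, each with probability $\nu_0/\nu(s)$. The bins receive independent Poisson samples of mean size
$$\frac{n\nu_0}4\ge\Big(\frac L{|S|+L}\Big)^{1/k}.$$
Call a bin *full* if it holds at least $k$ transitions. This happens with a known probability
$$p_0\ge\frac{L}{e\,k!\,(|S|+L)}\ge3B^2L\nu_0.$$

In a full bin, take the first $k$ marks of a claim. The quantity $\sum_j\Gamma_j\prod_{l\le j}(Ky_l)$ has absolute value at most $B$ and mean $\Gamma(\Delta/2H)\ge0$. Average it uniformly over $a$ and with weights $\rho$ over $i$. Let $\hat Z$ be $\nu_0/p_0$ times the sum of these averages over the full bins, and accept if $\hat Z\le3$.

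With $\tilde\nu=\nu_0\lfloor\nu/\nu_0\rfloor$, we have
$$\mathbb E\hat Z=\sum_s\tilde\nu(s)\sum_i\rho(i)\operatorname*{mean}_a\Gamma\Big(\frac{\Delta^i(s,a)}{2H}\Big).$$
The contributions of the bins are independent and bounded by $\nu_0B/p_0$. Their total variance is at most $\nu_0B^2/p_0$. Bernstein's inequality and a union bound give $|\hat Z-\mathbb E\hat Z|\le1$ for all candidates, with probability at least $1-\delta$. On this event, valid candidates are accepted, and accepted ones have $\mathbb E\hat Z\le4$.

Let $u_0=\epsilon/(8H)$. The bound $\mathsf T_k(x)\ge\frac12(x+\sqrt{x^2-1})^k$ for $x\ge1$ gives
$$\Gamma(u_0)-2\ge\tfrac12e^{k\sqrt{u_0}}-1\ge8C(A+1).$$
On $[0,\infty)$, the function $\Gamma-2$ is convex and vanishes at $0$. Hence
$$\Big(\Delta-\frac\epsilon4\Big)_+\le\frac{\epsilon\,\Gamma(\Delta/2H)}{32C(A+1)}.$$
Also $\Delta\le H$ and $\sum_s(\nu-\tilde\nu)(s)\le\zeta$. So, in each of the two cases of (5), the mean of $U$ under $\rho\otimes\mu$ is at most
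$$\frac\epsilon4+CH\zeta+\frac\epsilon8\le\frac\epsilon2.$$
The two terms $E$ contribute at most $Cf_1(\eta)$. This proves (i).

**Lower bound.** Use the states, rewards and priors of Appendix B with one block, $M=|S|-3$, and an integer $k\ge\sqrt H$. Let $\mu$ be uniform over decision states. Let $\nu$ put mass $1/4$ on each of $\top,o,\bot$ and spread the rest uniformly. We change the transitions as follows, with
$$\chi=\frac{2(1-\gamma)}{3-2\gamma},\qquad h=\frac1{5k^2}.$$

- Safe moves to each of $\top$ and $o$ with probability $\chi/2$, and otherwise stays at $x$.
- Risky uses $P_0,P_1,P_2$ with probabilities $h(1-\xi_0),h(1-\xi_1),h$, and otherwise behaves like safe.

The three probabilities sum to at most $h(3+2k^2)\le1$. The occupancy of $x$ is at most $1/M$, so $C_\infty(\mu,\nu)\le4$.

Since $1-\gamma+\gamma\chi=3\chi/2$, always playing safe gives the expected next value $(1+\varphi)H/3$, as before. Against this strategy, risky has advantage
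$$\alpha=\frac{\gamma Hh}{3}\big((1-\varphi)\xi_0+\varphi\xi_1\big).$$
The candidate $\theta$ is therefore valid again.

Playing risky with probability $q$ changes the value at $x$ by $q\alpha/\Theta_q$, where $\Theta_q=1-\gamma\,\mathbb P(\text{stay})$ is affine in $q$. Under the four hypotheses, $1/H\le\Theta_q\le4/H$. Consequently
$$\frac q{\Theta_q}\ge\frac{qH}4,\qquad\frac1{\Theta_1}-\frac q{\Theta_q}=\frac{(1-q)\Theta_0}{\Theta_1\Theta_q}\ge\frac{(1-q)H}{16}.$$
The gap of player 1 at $x$ is thus at least $cH^2k^{-2}\,\mathrm{err}_x$.

The law of one transition is affine in the hidden parameters of its state. Condition on the sequence of sampled states. By Lemma 4, the four laws of the data coincide unless $x$ is sampled or some decision state is sampled more than $k$ times. For $n\le\frac14|S|^{1-1/k}$, this has probability at most
$$\frac n{4M}+M\Big(\frac n{4M}\Big)^{k+1}\le\frac14 .$$

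Hence (7) applies. On some game, $\mathrm{Gap}_1(\hat\pi)\ge c_4H^2/k^2$ with probability at least $c_3$, where $c_4>0$ is an absolute constant. Take $k=\lfloor\sqrt{c_4H/(2\epsilon)}\rfloor$. For $\epsilon\le c_4/8$, we have $k\ge\sqrt H$ and $1/k\le c\sqrt{\epsilon/H}$, and the gap exceeds $\epsilon H$. This proves (ii). ∎
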